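# The Exact Range of Optimal Learning Curves for a Given Eigentask Spectrum in Balanced, Flat Quantum Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error of Eigentask Learning has been expressed through the eigentask noise spectrum, using a Gaussian approximation and assuming that the eigentask coefficients are known. We drop both assumptions and compute the least error of any training algorithm that treats all measured bitstrings alike. We consider bounded targets, $N\to\infty$ training inputs, $S$ shots and $K$ outcomes, with $NS^2/K$ bounded. The outcomes must be equally likely on average (balanced) and have probability at most $N^{o(1)}/K$ for each input (flat). For every such reservoir we find the optimal error up to $o(1)$, for linear and for arbitrary readouts. The spectrum confines this error to an interval with explicit endpoints, and a single reservoir fills the interval to any prescribed accuracy. At fixed $S$, the excess error of linear readouts decays as $K/N$ at one endpoint and exponentially in $NS/K$ at the other. When a fixed finite dictionary spans the features, explicit readouts attain the worst-case endpoint from data.

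## I. Introduction

In quantum reservoir computing, a fixed quantum system turns a classical input into measurement statistics, and only a classical readout is trained [1]. Its accuracy is limited by the number $N$ of training inputs and the number $S$ of shots per input. Eigentask Analysis [2] describes the second limitation. It combines the $K$ outcome probabilities into orthonormal functions, the *eigentasks*, each with its own noise-to-signal ratio (NSR) $\beta_j^2$.

Hu and Gao [3] included the first limitation by a replica calculation. Their generalization error depends only on $N$, $S$, the NSRs and the coefficients of the target. They used it to justify Eigentask Learning, which fits the target with the least noisy eigentasks. They left two questions open: what it costs to learn the coefficients that define the eigentasks, and how higher-order correlations of the data affect the error. Later analyses of finite-shot least squares and ridge regression [4,5] concern those particular estimators.

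The closest results on optimal estimators come from statistics on large alphabets. For classification between two nearly uniform distributions, the product of the training and test sample sizes must be at least of the order of the alphabet size [6–8]. This identifies the scale $NS^2\sim K$, but does not give the error on that scale. In compound decision theory, the best permutation-invariant rule is asymptotically no better than the best coordinatewise rule [9,10]. Our first theorem is a result of that type for a prediction that involves many coordinates at once, with dependent training shots. We also borrow the Poisson limit for rare symbols [11], the second-moment method for mixtures [12], and the credibility estimators of Bühlmann and Jewell [13,14].

We answer both questions for balanced, flat reservoirs with $NS^2/K$ bounded. We compute the optimal learning curve of each reservoir, and then the exact range of these curves for a given spectrum. Gaussian statistics give the worst curve. Higher-order correlations can replace its $K/N$ decay by an exponential one, and we prove that no reservoir in the class does better than our example. We are not aware of earlier exact results of either kind.

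Section II fixes the model. Section III gives the optimal error and its range. Section IV constructs readouts that attain the worst-case curve. All proofs are in the Appendices.

## II. Eigentask Analysis with Unknown Coefficients

An input $u\sim p$ prepares a state $\hat\rho(u)$. One shot returns the bitstring $k\in[K]$ with probability $x_k(u)=\mathrm{Tr}(\hat M_k\hat\rho(u))$. The frequencies of $S$ independent shots form the vector $\boldsymbol X(u)$. We call the reservoir *balanced* and *$B$-flat* if, respectively,
$$
\mathbb E_u[x_k]=1/K,\qquad x_k(u)\le B/K\qquad\text{for all }k,u. \tag{1}
$$
For example, encode $u$ in $\ell$ qubits whose average state is maximally mixed, add maximally mixed qubits, apply any fixed unitary, and measure every qubit. Then (1) holds with $B=2^\ell$.

Some such conditions are needed for a formula in terms of $K$ and $S$. Without balance, one could add outcomes that never occur. Without flatness, all $S$ shots could coincide.

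Inner products and norms of functions are those of $L^2(p)$. Let $T$ be the operator with kernel
$$
T(u,v)=K\sum_k x_k(u)x_k(v).
$$
The eigentasks $y_j=\boldsymbol r^{(j)}\cdot\boldsymbol x$ solve $\mathbf V\boldsymbol r^{(j)}=\beta_j^2\mathbf G\boldsymbol r^{(j)}$, where $\mathbf G=\mathbb E_u[\boldsymbol x\boldsymbol x^T]$ and, by balance, $\mathbf V=\mathbf I/K-\mathbf G$. Equivalently,
$$
Ty_j=\alpha_jy_j,\qquad \alpha_j=1/(1+\beta_j^2).
$$
We take the target $f^\star$ to have mean zero and norm one, and write $f^\star=\sum_ja_jy_j$ with orthonormal mean-zero $y_j$. The component $f_\perp$ orthogonal to all features is included as a term with $\alpha_j=0$ and $\beta_j^2=\infty$.

With unlimited training data, the best linear readout has error [2]
$$
1-C[f^\star]=\sum_ja_j^2\,\phi(\alpha_j),\qquad
\phi(\alpha)=\frac{1-\alpha}{1+(S-1)\alpha}.
$$
Note that $\phi(\alpha_j)=\beta_j^2/(S+\beta_j^2)$. For least squares on $K_L$ known eigentasks, Ref. [3] predicts
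$$
E_g=\frac1{1-(K_L-1)/N}\Big(\sum_{\rm kept}a_j^2\,\phi(\alpha_j)+\sum_{\rm dropped}a_j^2\Big). \tag{2}
$$

The training set $\mathcal D$ consists of $N$ independent inputs, their labels, and $S$ shots for each. A *learner* predicts $f^\star(u)$ from $\mathcal D$ and $S$ shots at a fresh, hidden input $u$. It is *linear* if its prediction is $\boldsymbol w(\mathcal D)\cdot\boldsymbol X(u)$, where $\boldsymbol w$ may be any function of $\mathcal D$.

A learner is *blind* if its prediction is unchanged when one permutation of $[K]$ is applied to all training and test bitstrings. Ridge regression on $\boldsymbol X$ is blind. So is Eigentask Learning with coefficients estimated from $\mathcal D$, provided ties are treated symmetrically.

We write $E_g^{\rm all}$ and $E_g^{\rm lin}$ for the least mean squared error of blind learners and of blind linear learners. These learners may be tailored to $p$, $f^\star$ and the reservoir. All they lack is the knowledge of which bitstring is which.

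Lower bounds for blind learners extend to all learners in the following sense. Averaging a prediction over permutations, and over any internal randomness, makes it blind and preserves linearity. By convexity, every learner therefore obeys the bound on average over the relabelings of the reservoir.

## III. Optimal Generalization Error

Define
$$
t=\frac{NS}{K},\qquad \Lambda=St=\frac{NS^2}{K},\qquad \pi_m=\frac{e^{-t}t^m}{m!}.
$$
Here $t$ is the mean number of training shots per bitstring, and $\Lambda$ is the mean number of coincidences between test and training shots. Bounded $\Lambda$ includes the proportional limit $N/K\to\text{const}$ at any fixed $S$. It also includes $N\ll K$ with growing $S$.

The *history* of a bitstring is the list of training inputs that produced it, with multiplicity. We approximate the histories of the test shots by the following *collision model*.

1. Draw $u\sim p$, and draw $k_1,\dots,k_S$ independently from $\boldsymbol x(u)$.
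2. Independently draw counts $m_1,\dots,m_S$ from the Poisson law $(\pi_m)$.
3. Let $H_s$ consist of $m_s$ independent draws from $p(dv|k_s)=Kx_{k_s}(v)\,p(dv)$.

For a single history $H$ of fixed length $m$, put $(T_mg)(u)=\mathbb E\big[\mathbb E[g(u)|H]\,\big|\,u\big]$. This is a positive semidefinite Markov operator that involves feature correlations of order $m+1$. On mean-zero functions, set $\widetilde T=\sum_{m\ge1}\pi_mT_m$, and define
$$
\mathcal E^{\rm lin}=\langle f^\star,\phi(\widetilde T)f^\star\rangle,\qquad
\mathcal E^{\rm all}=\mathbb E\,\mathrm{Var}\big(f^\star(u)\,\big|\,H_1,\dots,H_S\big). \tag{3}
$$

**Theorem 1 (optimal error).** *Fix $\Lambda_0$ and $F$. Consider any sequence of balanced $B$-flat reservoirs, targets with $|f^\star|\le F$, and shot numbers $S\ge1$, such that $N\to\infty$, $\Lambda\le\Lambda_0$ and $B=N^{o(1)}$. Then*
$$
E_g^{\rm lin}=\mathcal E^{\rm lin}+o(1),\qquad E_g^{\rm all}=\mathcal E^{\rm all}+o(1).
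$$
*If $B$ is bounded, both remainders are $O(N^{-1/2})$.*

At finite $N$, the relevant basis for linear readouts is therefore the eigenbasis of $\widetilde T$. To see how much the ordinary spectrum says about (3), define
$$
\alpha_j^-=\alpha_j\sum_{m\ge1}\frac{\pi_m\,m}{m+\beta_j^2},\qquad
\alpha_j^+=\pi_1\alpha_j^2+(1-\pi_0-\pi_1)\alpha_j,\qquad
S_j=\sum_{s=1}^S\frac{m_s}{m_s+1+\beta_j^2}.
$$
The random variable $S_j$ acts as an effective shot number. Set
$$
\underline E^{\rm lin}=\sum_ja_j^2\,\phi(\alpha_j^+),\qquad
\overline E^{\rm lin}=\sum_ja_j^2\,\phi(\alpha_j^-), \tag{4}
$$
$$
\underline E^{\rm all}=\sum_ja_j^2\Big[\pi_0^S+S\pi_0^{S-1}(1-\pi_0-\alpha_j^+)\Big],\qquad
\overline E^{\rm all}=\sum_ja_j^2\,\mathbb E\frac{\beta_j^2}{\beta_j^2+S_j}. \tag{5}
$$
In the last expression, $0/0$ and $\infty/\infty$ mean $1$. Below, $\bullet$ stands for either "lin" or "all".

**Theorem 2 (spectral bounds).** *For every balanced reservoir, every target, and all $S$ and $t$,*
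$$
\underline E^\bullet\le\mathcal E^\bullet\le\overline E^\bullet .
$$

**Theorem 3 (the whole interval occurs).** *Fix $\Lambda_0,\delta>0$ and a finite list $(a_j,\beta_j^2)$ with $\sum_j a_j^2=1$ and $\beta_j^2\in[0,\infty]$. There is a balanced qubit reservoir with finitely many inputs, and jointly orthonormal mean-zero functions $y_j,y_j'$ of NSR $\beta_j^2$, with the following property. For every angle $\vartheta$, the target $\sum_ja_j(y_j\cos\vartheta+y_j'\sin\vartheta)$ satisfies*
$$
\big|\mathcal E^\bullet-\overline E^\bullet\cos^2\vartheta-\underline E^\bullet\sin^2\vartheta\big|\le\delta
$$
*for both kinds of readout and all $S,t$ with $St\le\Lambda_0$.*

All these targets have the same reservoir, the same coefficients and the same NSRs. Appending qubits in the state $|+\rangle$ increases $K$ without changing balance, $B$ or the collision model at given $t$. Theorem 1 thus converts Theorem 3 into a statement about actual generalization errors.

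We now compare these results with Eq. (2) in three limits, each taken after $N\to\infty$.

*Many inputs.* Fix $S$ and a finite list $(a_j,\beta_j^2)$, and let $N/K$ grow. For Poisson $m$ and fixed $c>0$, we have $\mathbb E(m+c)^{-1}=t^{-1}+O(t^{-2})$ and $\mathbb E(m+c)^{-2}=O(t^{-2})$. Expanding (4) and (5) gives, for both kinds of readout,
$$
\overline E^\bullet=1-C[f^\star]+\frac KN\sum_{\beta_j^2<\infty}a_j^2\,\phi(\alpha_j)\,\frac{1+\beta_j^2}{S+\beta_j^2}+O\!\Big(\frac{K^2}{N^2}\Big). \tag{6}
$$
Least squares without truncation needs no eigentask coefficients, and Eq. (2) assigns it the excess $(K/N)\sum_ja_j^2\phi(\alpha_j)$. In the worst case, each term with finite NSR can therefore be reduced by exactly the factor $(S+\beta_j^2)/(1+\beta_j^2)$.

At the other endpoint, $\alpha_j-\alpha_j^+=e^{-t}\alpha_j\big(1+t(1-\alpha_j)\big)$, so
$$
\underline E^{\rm lin}=1-C[f^\star]+O(te^{-t}).
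$$
Higher-order correlations can make the excess exponentially small in $NS/K$.

*Many shots.* Let $S$ grow with $\Lambda$ bounded. Then $\alpha_j^\pm=t\alpha_j^2+O(t^2)$, and the linear interval closes. For every balanced reservoir,
$$
\mathcal E^{\rm lin}=\sum_j\frac{a_j^2}{1+\Lambda/(1+\beta_j^2)^2}+O(1/S). \tag{7}
$$
For fixed $K_L$ and fixed NSRs, Eq. (2) gives vanishing error on the retained eigentasks in this limit. That performance depends on knowing their coefficients.

*Noiseless eigentasks.* If the target has NSR zero, both intervals are single points:
$$
\mathcal E^{\rm lin}=\frac1{1+S(e^{\Lambda/S}-1)},\qquad \mathcal E^{\rm all}=e^{-\Lambda}.
$$
With many shots, no blind linear learner improves on $1/(1+\Lambda)$, whatever its truncation or regularization. A nonlinear readout is exponentially better.

## IV. Eigentask Learning without the Coefficients

The upper endpoints are attained by simple rules. Let $H_s$ be the history of test shot $s$, let $m_s$ be its length, and put $Y_{js}=\sum_{v\in H_s}y_j(v)$. Define
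$$
\hat f^{\rm lin}=\sum_j\frac{a_j}{1+(S-1)\alpha_j^-}\sum_{s}\frac{Y_{js}}{m_s+\beta_j^2}, \tag{8}
$$
$$
\hat f^{\rm all}=\sum_j\frac{a_j(1+\beta_j^2)}{\beta_j^2+S_j}\sum_{s}\frac{Y_{js}}{m_s+1+\beta_j^2}. \tag{9}
$$
Terms with $m_s=0$ or $\beta_j^2=\infty$ are omitted. Rule (8) uses Bühlmann's weights [13], with the NSR as credibility constant. Rule (9) is the two-level version [14]. For each eigentask, it is a ratio of two linear readouts.

These rules use the eigentasks as functions of the input, and never use the $K$-dimensional vectors $\boldsymbol r^{(j)}$. The functions and their NSRs can be estimated from the same training set.

**Theorem 4 (attaining the worst-case curve).** *In Theorem 1, assume also that $\Lambda\ge1/\Lambda_0$. Suppose the learner is given a fixed number of uniformly bounded, orthonormal, mean-zero functions $\boldsymbol e=(e_1,\dots,e_R)$ such that every $x_k$ lies in $\mathrm{span}(1,e_1,\dots,e_R)$. Then versions of (8) and (9) computed from $\boldsymbol e$ and the data alone have errors $\overline E^{\rm lin}+o(1)$ and $\overline E^{\rm all}+o(1)$.*

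The reservoir of Theorem 3 has finitely many inputs, so it admits such a dictionary. Hence no learner has a better asymptotic guarantee in terms of $(a_j,\beta_j^2)$.

## V. Discussion

For balanced, flat reservoirs with $NS^2/K$ bounded, Eqs. (4) and (5) give the best possible bounds on optimal generalization in terms of the target's eigentask coefficients and NSRs. A bitstring seen once in training carries information determined by the spectrum. A bitstring seen twice can carry anything from the Gaussian amount to everything that it reveals about the input. This explains the width of the linear interval, and why it closes when repeated bitstrings are rare.

We have kept the measurement fixed. We make no claim for unbalanced reservoirs or for small systems such as the six-qubit simulations of Ref. [3]. The learner that reaches the lower endpoint is tailored to the higher-order structure of its reservoir. It remains open whether natural dynamics produce such structure in a form that can be exploited efficiently.

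## Appendix A: Reduction to the Collision Model

Write $f=f^\star$. Constants $C$ depend only on $\Lambda_0$ and $F$. With $m$ Poisson of mean $t$, define
$$
\varepsilon^2=\frac BN+\frac1t\,\mathbb E\min\Big\{1,\frac{B^{m+1}}K\Big\}.
$$
Since $tK\ge N$ and $t\le\Lambda_0$, every integer $m_0\ge0$ gives
$$
\varepsilon^2\le \frac{2B^{m_0+1}}N+\frac{\Lambda_0^{m_0}}{(m_0+1)!}.
$$
Thus $\varepsilon\to0$ when $B=N^{o(1)}$. For bounded $B$, the identity $\mathbb EB^m=e^{t(B-1)}$ gives $\varepsilon=O(N^{-1/2})$. We take $N$ large enough that $\varepsilon\le1$ and $B\Lambda_0/N\le1/2$.

### 1. Only the histories matter

**Lemma.** *Let the test input be measured $J\le S$ times, with $S$ shots per training input as before.*

*(i) The joint law of $u$ and the $J$ actual histories is within total variation distance $CBJt/N$ of the collision model.*

*(ii) For every bounded function $g$ and every blind prediction $\hat g$,*
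$$
\mathbb E(g(u)-\hat g)^2\ge\mathbb E\,\mathrm{Var}(g(u)|H_1,\dots,H_J)-C\|g\|_\infty^2\,Jt\,\varepsilon,
$$
*where the conditional variance is taken in the collision model.*

*(iii) Each moment of the total length $M$ of the actual histories is bounded in terms of its order and $\Lambda_0$.*

*Proof.* **Masking.** Let $\boldsymbol k=(k_1,\dots,k_J)$ be the test bitstrings. They are distinct except with probability at most $J^2B/K\le BJt/N$. When they are distinct, replace every occurrence of $k_s$ in the training set by a symbol $*_s$. Two data sets with the same masked form differ by a permutation of $[K]$. A blind prediction is therefore a function of the masked data.

A *record* is one training input $v$ with its $S$ shots. Let $\mathsf P$ be its law. Let $\mathsf P_{\boldsymbol k}$ be this law conditioned on no shot lying in $\boldsymbol k$. The probability of meeting $\boldsymbol k$ satisfies $q_{\boldsymbol k}\le JS/K\le1/2$.

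Define an *ideal* masked record as follows.

- With probability $1-JS/K$, draw it from $\mathsf P_{\boldsymbol k}$.
- For each $s$, with probability $S/K$, draw $v\sim p(\cdot|k_s)$, put $*_s$ in a uniform position, and draw the other shots from $\boldsymbol x(v)$.

For distinct $\boldsymbol k$, the true and ideal laws agree on records with exactly one star and no entry from $\boldsymbol k$. Put $\theta=\sum_sx_{k_s}(v)$, so that $\theta\le JB/K$ and $\mathbb E_v\theta=J/K$. These records have total mass
$$
\mathbb E_v[S\theta(1-\theta)^{S-1}]\ge \frac{JS}K-B\Big(\frac{JS}K\Big)^2.
$$
Both laws also dominate $(1-JS/K)\mathsf P_{\boldsymbol k}$. Replacing all $N$ records by ideal ones thus costs at most $B(Jt)^2/N$ in total variation.

In the ideal data, the number of starred records is binomial with parameters $N$ and $JS/K$, independently of $(u,\boldsymbol k)$. Each starred record chooses $s$ uniformly. Replacing this binomial variable by a Poisson variable costs at most $N(JS/K)^2=(Jt)^2/N$, and produces the collision model. This proves (i).

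**Decoupling.** Write $H=(H_1,\dots,H_J)$. Enlarge the collision model by a list $\mathcal U$ of $N$ independent records from $\mathsf P_{\boldsymbol k}$. Up to the Poisson error just bounded, the ideal data can be generated from $(H,\mathcal U)$ and independent randomness. We show that $\mathcal U$ is almost independent of $(u,H)$.

Given $(u,H)$, the vector $\boldsymbol k$ has the product law $\mu=\bigotimes_s\mu_s$, where
$$
\mu_s(k)=Z_s^{-1}x_k(u)\prod_{v\in H_s}Kx_k(v).
$$
Draw $\boldsymbol k,\boldsymbol k'$ independently from $\mu$. Let $q_\cap$ be the $\mathsf P$-probability that a record meets both. The $\chi^2$ divergence of the conditional law of $\mathcal U$ from $\mathsf P^{\otimes N}$ satisfies
$$
1+\chi^2=\mathbb E_{\boldsymbol k,\boldsymbol k'}\left[\frac{1-q_{\boldsymbol k}-q_{\boldsymbol k'}+q_\cap}{(1-q_{\boldsymbol k})(1-q_{\boldsymbol k'})}\right]^N
\le\mathbb E_{\boldsymbol k,\boldsymbol k'}\,e^{4Nq_\cap}\le1+CN\,\mathbb E_{\boldsymbol k,\boldsymbol k'}\,q_\cap ,
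$$
because $Nq_\cap\le\Lambda_0$. A record meets both sets either through one shot or through two. Hence
$$
Nq_\cap\le t\,|\boldsymbol k\cap\boldsymbol k'|+B(Jt)^2/N.
$$

Now average over $(u,H)$. For $s\ne s'$, the variables $k_s$ and $k'_{s'}$ are independent given $u$, each with law $\boldsymbol x(u)$. They agree with probability at most $B/K$.

For $s=s'$, use $\max_k\mu_s(k)\le B^{m_s+1}/(KZ_s)$. Given $u$ and $m_s$, the normalizer $Z_s$ is the density of $H_s$ with respect to $p^{\otimes m_s}$. Therefore $\mathbb E[Z_s^{-1}|u,m_s]\le1$, and
$$
\Pr(k_s=k_s')\le\mathbb E\min\{1,B^{m+1}/K\}\le t\varepsilon^2.
$$
Combining these estimates and using $1/K\le t/N$,
$$
\mathbb E\chi^2\le C\Big(\frac{tJ^2B}{K}+Jt^2\varepsilon^2+\frac{B(Jt)^2}N\Big)\le C(Jt\varepsilon)^2 .
$$

Thus $\mathcal U$ may be replaced by a list independent of $(u,H)$, at a cost $CJt\varepsilon$ in total variation. After that replacement, no prediction improves on $\mathbb E[g(u)|H]$. Clipping $\hat g$ to $[-\|g\|_\infty,\|g\|_\infty]$ does not increase its loss, and bounds that loss by $4\|g\|_\infty^2$. Adding the total variation costs proves (ii).

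**Moments.** Let $M_0$ count the training shots lying in the set $\boldsymbol k$. Let $M_1$ count the test shots that repeat an earlier test shot. Then $M\le M_0(1+M_1)$. Since $S\theta\le1$,
$$
\mathbb E[e^{M_0}|\boldsymbol k]\le\big(\mathbb E_ve^{(e-1)S\theta}\big)^N\le(1+5JS/K)^N\le e^{5\Lambda_0}.
$$
Also, $M_1$ is dominated by a binomial variable of mean $J^2B/K\le1$. This proves (iii). ∎

### 2. Proof of Theorem 1

**Arbitrary readouts.** Apply (ii) with $J=S$ and $g=f$ for the lower bound. For the upper bound, evaluate the conditional mean of the collision model at the actual histories. This learner is blind and bounded by $F$, so (i) applies.

**Linear readouts.** Put $A=S\widetilde T$ and $c=1-1/S$. On mean-zero functions, $A$ has norm at most $\Lambda_0$ in both $L^2$ and $L^\infty$. Fix a bounded mean-zero function $g$.

For an upper bound, let $h(H)=\mathbb E[g(u)|H]$ for a single history. Then $h(\emptyset)=0$ and $|h|\le\|g\|_\infty$. Give each bitstring the weight $Sh(H)$, where $H$ is its history. The prediction is $\sum_sh(H_s)$. Since the histories are independent given $u$, its error in the collision model is
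$$
\Phi^+(g)=1-2\langle f,Ag\rangle+\langle g,Ag\rangle+c\|Ag\|^2 .
$$
The prediction is bounded by $M\|g\|_\infty$. Parts (i) and (iii), with Cauchy–Schwarz, give
$$
E_g^{\rm lin}\le\Phi^+(g)+C(1+\|g\|_\infty)^2\varepsilon. \tag{A1}
$$

For a lower bound, take any blind linear learner, and put $W=\boldsymbol w\cdot\boldsymbol x$. Given $\mathcal D$, its error is
$$
1-2\langle f,W\rangle+c\|W\|^2+\frac1{SK}\sum_kw_k^2 .
$$
Use $\|W\|^2\ge2\langle Ag,W\rangle-\|Ag\|^2$, and set $g'=f-cAg$. The error is then at least
$$
1-c\|Ag\|^2+S\Big(\mathbb E_{u,k_1}\big(g'(u)-w_{k_1}/S\big)^2-\|g'\|^2\Big).
$$
The quantity $w_{k_1}/S$ is a blind prediction from one test shot. Average over $\mathcal D$ and apply (ii) with $J=1$, for which the mean conditional variance is $\|g'\|^2-\langle g',\widetilde Tg'\rangle$. Since $St\le\Lambda_0$,
$$
E_g^{\rm lin}\ge\Phi^-(g)-C(1+\|g\|_\infty)^2\varepsilon,\qquad
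\Phi^-(g)=1-c\|Ag\|^2-\langle g',Ag'\rangle. \tag{A2}
$$

At $g_*=(I+cA)^{-1}f$ we have $g'=g_*$, and
$$
\Phi^+(g_*)=\Phi^-(g_*)=1-\langle f,Ag_*\rangle=\mathcal E^{\rm lin}.
$$
By flatness, the law of a history given $u$ is at most $B$ times its marginal law. Hence $\|T_mg\|_\infty\le\sqrt B\,\|g\|$, and $\|g_*\|_\infty\le F+\Lambda_0\sqrt B$. For bounded $B$, (A1) and (A2) prove the theorem.

For growing $B$, use instead
$$
g_d=\sum_{i<d}\frac{(\Lambda_0I-cA)^if}{(1+\Lambda_0)^{i+1}} .
$$
It satisfies $\|g_d\|_\infty\le2^dF$ and $\|g_d-g_*\|\le(\Lambda_0/(1+\Lambda_0))^d$. The functionals $\Phi^\pm$ are uniformly Lipschitz on bounded subsets of $L^2$. Let $N\to\infty$, and then $d\to\infty$. ∎

## Appendix B: Bounds in the Eigentask Basis

This appendix proves Theorem 2. All calculations are in the collision model. Given $k_s$ and $m_s$, the input $u$ and the entries of $H_s$ are independent with law $p(\cdot|k_s)$. Since $k_s$ is uniform, any two of them have joint density $T$ with respect to $p\otimes p$.

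### 1. Lower bounds

For a history with one entry $v$, we have $\mathbb E[g(u)|v]=Tg(v)$. Thus $T_1=T^2$. A history depends on $u$ only through its bitstring $k$, so
$$
\langle g,T_mg\rangle\le\mathbb E\big(\mathbb E[g(u)|k]\big)^2=\langle g,Tg\rangle .
$$
It follows that
$$
\widetilde T\preceq T^+:=\pi_1T^2+(1-\pi_0-\pi_1)T.
$$
The function $\phi$ reverses operator order. Indeed, it equals $1-\alpha$ for $S=1$, and $[S(1+(S-1)\alpha)^{-1}-1]/(S-1)$ otherwise. Hence $\mathcal E^{\rm lin}\ge\langle f,\phi(T^+)f\rangle=\underline E^{\rm lin}$.

For arbitrary readouts, the counts are independent of $u$. If all histories are empty, the error is $1$. If exactly one is nonempty and has length $m$, the error is $1-\langle f,T_mf\rangle$. Discarding all other cases gives
$$
\mathcal E^{\rm all}\ge\pi_0^S+S\pi_0^{S-1}\big(1-\pi_0-\langle f,\widetilde Tf\rangle\big)\ge\underline E^{\rm all}.
$$

### 2. Upper bounds

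Condition on the counts. For $j\ne j'$, every mixed second moment of $\{y_j(u),Y_{js}\}$ with $\{y_{j'}(u),Y_{j's}\}$ is a combination of $\langle y_j,T^iy_{j'}\rangle$ with $i\le2$. These vanish, so the errors of different eigentasks add. We drop the index $j$ and omit the trivial case $\alpha=0$. We have
$$
\mathbb E[Y_s|u,m_s]=m_s\alpha\,y(u),\qquad \mathbb E[Y_s^2|m_s]=m_s+m_s(m_s-1)\alpha . \tag{B1}
$$

For rule (8), put $h_s=Y_s/(m_s+\beta^2)$, with $h_s=0$ when $m_s=0$. Averaging (B1) over the counts gives $\mathbb E[h_s|u]=\alpha^-y(u)$ and $\mathbb Eh_s^2=\alpha^-$. The error of $b\sum_sh_s$ is therefore
$$
1-2bS\alpha^-+b^2S\alpha^-\big(1+(S-1)\alpha^-\big).
$$
At $b=1/(1+(S-1)\alpha^-)$ it equals $\phi(\alpha^-)$. So (8) has error $\overline E^{\rm lin}$.

It remains to check that no prediction of the form $\sum_sh(H_s)$ has error below $\mathcal E^{\rm lin}$. For $h(H)=\mathbb E[g_*(u)|H]$, the conditional mean of the residual given $H_1$ is
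$$
\mathbb E\big[(f-g_*-cAg_*)(u)\,\big|\,H_1\big]=0.
$$
This choice is therefore the orthogonal projection onto such predictions, and its error is $\Phi^+(g_*)=\mathcal E^{\rm lin}$.

For rule (9), keep the counts fixed and write $Y_s=m_s\alpha y(u)+\xi_s$. By (B1), the $\xi_s$ are uncorrelated with $y(u)$ and with each other, and have variances $m_s(1-\alpha)(1+m_s\alpha)$. For $\alpha<1$, the total signal-to-noise ratio is
$$
\sum_s\frac{m_s\alpha^2}{(1-\alpha)(1+m_s\alpha)}=\frac{S_j}{\beta^2}.
$$
The best predictor of $y(u)$ linear in the $Y_s$ is the one in (9), and its error is
$$
\beta^2/(\beta^2+S_j). \tag{B2}
$$
For $\alpha=1$, all $\xi_s$ vanish, and (9) is exact unless every history is empty. Averaging over the counts shows that (9) has error $\overline E^{\rm all}$. ∎

## Appendix C: Extremal Reservoirs

This appendix proves Theorem 3. It suffices to specify outcome probabilities, since measuring $\sum_k\sqrt{x_k(u)}\,|k\rangle$ realizes them.

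Consider a product of balanced reservoirs with independent inputs, and a target that is a sum of mean-zero functions of the separate inputs. Given the counts, the factors of the collision model are independent. Conditional variances therefore add. Moreover, each $T_m$ preserves the mean-zero functions of each factor. Both quantities in (3) are thus sums over the factors.

It is enough to construct one reservoir near each endpoint and take their product.

### 1. The upper endpoint

By the product rule, we may treat one eigentask with eigenvalue $\alpha$. Draw $\boldsymbol b$ uniformly from $\{\pm1\}^n$. Obtain the outcome $\boldsymbol c$ by flipping each coordinate independently with probability $(1-\sqrt\alpha)/2$. Let the input be $u=n^{-1/2}\sum_ib_i$, and set $x_{\boldsymbol c}(u)=\Pr(\boldsymbol c|u)$.

This reservoir is balanced. With $z=n^{-1/2}\sum_ic_i$, we have $\mathbb E[u|\boldsymbol c]=\sqrt\alpha\,z$ and $\mathbb E[z|u]=\sqrt\alpha\,u$. So $y(u)=u$ has norm one and eigenvalue $\alpha$.

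Fix the counts, with total $M$. The law of $z$ given $\boldsymbol b$ depends only on $u$, and the law of $u$ given $\boldsymbol c$ depends only on $z$. We can therefore generate $u$ and its histories as follows. Draw one $\boldsymbol b$, flip it independently for each test shot, flip each result independently for each history entry, and take normalized coordinate sums. Thus $u$ and the $M$ history entries form a normalized sum of $n$ independent, identically distributed vectors in $\{\pm1\}^{M+1}$.

For $\alpha<1$, these vectors have full support. We use the lattice local limit theorem [15] in the following form, which follows from it by Scheffé's lemma. After adding an independent uniform point of $[-n^{-1/2},n^{-1/2}]^{M+1}$, the normalized sum converges in total variation to the Gaussian vector with the same covariance.

The added noise loses no information about the lattice points, and moves $u$ by at most $n^{-1/2}$. For a bounded target, the minimum mean squared error is continuous in total variation. Clipping $u$ has a uniformly small effect, because $\mathbb Eu^4\le3$. The minimum error for these counts therefore converges to its Gaussian value.

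For Gaussian variables, the best predictor is linear. By symmetry it uses only the sums $Y_s$, so the limit is (B2). For $\alpha=1$, every history entry equals $u$, and (B2) holds for every $n$.

The error depends only on the nonzero counts. Their total is Poisson with mean at most $\Lambda_0$, so finitely many patterns carry all but an arbitrarily small probability. Hence $\mathcal E^{\rm all}\to\overline E^{\rm all}$ as $n\to\infty$, uniformly for $St\le\Lambda_0$.

For a single history of length $m\ge1$, the same limit gives $\langle y,T_my\rangle\to\alpha m/(m+\beta^2)$. Since $S\pi_m\le\Lambda_0^m/m!$, dominated convergence gives $S|\langle y,\widetilde Ty\rangle-\alpha^-|\to0$ uniformly. The function $\phi$ is convex and $S$-Lipschitz on $[0,1]$, so
$$
\mathcal E^{\rm lin}\ge\phi(\langle y,\widetilde Ty\rangle)=\phi(\alpha^-)-o(1).
$$
Theorem 2 supplies the matching upper bound.

### 2. The lower endpoint

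We build a reservoir in which two entries of one history identify the outcome, and entries of two different histories identify the test input.

Let the list have $r$ terms, and let $q$ be a large integer. Consider the free group on the letters $(\boldsymbol h,i)\in\{\pm1\}^r\times[q]$. Let $\chi$ be the homomorphism onto $\{\pm1\}^r$ that sends $(\boldsymbol h,i)$ to $\boldsymbol h$.

Every nontrivial element of a free group survives in some finite quotient of order a power of two [16]. Intersecting finitely many kernels gives such a quotient $\Gamma$ with two properties: distinct reduced words of length at most four remain distinct, and $\chi$ factors through $\Gamma$.

A *random letter* has $i$ uniform and independent signs $h_j$ of mean $\sqrt{\alpha_j}$. Let the input $u$ be uniform in $\Gamma$, and let the outcome be $k=u\ell$ for a random letter $\ell$. The reservoir is balanced. Each history entry has the form $v=k\ell'^{-1}$, with a fresh random letter $\ell'$. The coordinates $y_j'=\chi_j$ are orthonormal, have mean zero, and satisfy $Ty_j'=\alpha_jy_j'$.

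**One history.** Two entries of one history satisfy $v_1^{-1}v_2=\ell_1'\ell_2'^{-1}$. If $v_1\ne v_2$, this word is reduced, so it determines $\ell_1'$ and hence $k$. The event $v_1=v_2$ is independent of $k$ and has probability at most $1/q$.

Put $\psi(k)=\mathbb E[g(u)|k]$. Estimating $\psi(k)$ exactly off that event, and by zero on it, gives for $m\ge2$
$$
0\le\langle g,(T-T_m)g\rangle=\mathbb E\,\mathrm{Var}(\psi(k)|H)\le\|g\|^2/q . \tag{C1}
$$
The resolvent identity now yields
$$
\|\phi(\widetilde T)-\phi(T^+)\|\le S\|\widetilde T-T^+\|\le\Lambda_0/q.
$$
Thus $\mathcal E^{\rm lin}\le\underline E^{\rm lin}+\Lambda_0/q$.

**Two histories.** Entries of two different histories have the form $v_1=u\ell_1\ell_1'^{-1}$ and $v_2=u\ell_2\ell_2'^{-1}$. The word
$$
v_1^{-1}v_2=\ell_1'\ell_1^{-1}\ell_2\ell_2'^{-1}
$$
is reduced except on an event of probability at most $3/q$. That event is observable and independent of $u$. Off it, the word determines all four letters, and hence $u$.

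The error is therefore at most $3/q$ whenever two histories are nonempty. By (C1), the cases retained in Appendix B.1 are within $1/q$ of their lower bounds. Hence $\mathcal E^{\rm all}\le\underline E^{\rm all}+3/q$. Taking $n$ and $q$ large proves Theorem 3. ∎

## Appendix D: Estimating the Eigentasks from Coincidences

This appendix proves Theorem 4. Constants may now depend on $R$ and on the bound for $\boldsymbol e$. The coefficients of $Kx_k$ in the dictionary are the averages of the $e_i$ under $p(\cdot|k)$. We may therefore take $B$ bounded.

Put $\mathsf T_{ii'}=\langle e_i,Te_{i'}\rangle$ and $\mathsf a_i=\langle e_i,f\rangle$. Both (8) and (9) have the form
$$
\hat f=\sum_{s:\,m_s>0}\mathsf a^T\psi_s(\mathsf T)\sum_{v\in H_s}\boldsymbol e(v), \tag{D1}
$$
with, respectively,
$$
\psi_s(\alpha)=\frac{\alpha}{(1+(m_s-1)\alpha)(1+(S-1)\alpha^-)},\qquad
\psi_s(\alpha)=\frac{\alpha/(1+m_s\alpha)}{1-\alpha+\sum_{s'}m_{s'}\alpha^2/(1+m_{s'}\alpha)} .
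$$

In the first expression, $(S-1)\alpha^-$ is a $2\Lambda_0$-Lipschitz function of $\alpha$. In the second, the denominator is at least $1/(1+\alpha)\ge1/2$. Both functions are thus bounded by $2$ and are $C(1+M)$-Lipschitz on $[0,1]$. The same Lipschitz bound holds in Frobenius norm for the corresponding functions of symmetric matrices.

In particular, $|\hat f|\le CM$. Parts (i) and (iii) of the Lemma, together with Appendix B.2, show that (D1) has error $\overline E^\bullet+o(1)$ on the actual data.

Write $u_n$ for the training inputs and $\boldsymbol X_n$ for their measured frequencies. Estimate the parameters by
$$
\hat{\mathsf a}=\frac1N\sum_nf(u_n)\boldsymbol e(u_n),\qquad
\hat{\mathsf T}=\frac K{N(N-1)}\sum_{n\ne n'}(\boldsymbol X_n\cdot\boldsymbol X_{n'})\,\boldsymbol e(u_n)\boldsymbol e(u_{n'})^T .
$$
Both are unbiased, and the entries of $\hat{\mathsf a}$ have variance $O(1/N)$.

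Each entry of $\hat{\mathsf T}$ is a $U$-statistic. The conditional mean of its kernel given one record is bounded. A given pair of shots coincides with probability at most $B/K$, and two distinct pairs both coincide with probability at most $B^2/K^2$. Therefore
$$
\mathbb E(K\boldsymbol X_1\cdot\boldsymbol X_2)^2\le\frac{BK}{S^2}+B^2=\frac{BN}\Lambda+B^2=O(N).
$$
The variance of each entry is $O(1/N)+O(N)/N^2=O(1/N)$.

Clip the eigenvalues of $\hat{\mathsf T}$ to $[0,1]$, which does not increase its Frobenius error. Substituting the estimates in (D1) changes the prediction by at most
$$
C(1+M)^2\big(\|\hat{\mathsf T}-\mathsf T\|_F+\|\hat{\mathsf a}-\mathsf a\|\big).
$$
The last factor is bounded and tends to zero in probability. By (iii) and Cauchy–Schwarz, the change tends to zero in mean square. The resulting learners are blind, and the first is linear. ∎
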